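# How many superpixels does quickshift find in a fractal image?

Claude

*Autonomous unpublished manuscript*

## Abstract

A known rule for tuning quickshift says that multiplying its kernel size and its maximal distance by $\kappa$ divides the number of superpixels by $\kappa^2$. The rule was derived for flat images and a simplified algorithm, and on photographs it can be far off. We analyze the original algorithm on fractional Brownian images with $q$ channels and Hurst index $H$. Suppose that the maximal distance is proportional to the kernel size $k$, and that $k$ lies between the color difference of adjacent pixels and the color range of a window. For $H>2/(q+2)$, we prove that the number of superpixels per pixel scales as $k^{-D}$, up to a factor subpolynomial in the contrast. Here $D=\min\{2/H,\,2+q(1-H)\}>2$ is the fractal dimension of the graph of the image. For three channels and $H\le 2/5$, we bound the exponent between $4-2H$ and $5-3H$. With an infinite maximal distance, the exponent is $2$ for every $H$ and every contrast.

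## 1 INTRODUCTION

Quickshift (Vedaldi and Soatto, 2008) segments an image by treating each pixel as a point with two spatial coordinates and $q$ color coordinates. It estimates the density of these points at scale $k_s$, then links each point to the nearest denser one within distance $d_m$. The resulting trees are the superpixels. Their number is not an input of the method, so a user has to infer it from $k_s$ and $d_m$.

Garreau (2022) studied this question on flat patches with independent noise. He replaced the density by an independent approximation, removed the color term from the linking distance, and obtained an inverse-square law. He then tested the law on photographs. With $d_m=\infty$, halving the hyperparameters multiplied the count by about $3.8$, as predicted. With the default $d_m=2k_s$, the factor was between $8$ and $16$. He left the behavior of the original algorithm at small $d_m$ as the main open problem.

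Photographs differ from flat patches in having correlated variations at every scale. We show that, in the classical model of such images, these variations change the exponent of the law.

### 1.1 Summary of the paper

We take the image to be $\sigma$ times a fractional Brownian field of index $H$, and we set $k_s=k$ and $d_m=\rho k$. The governing parameter is the *contrast* $A=\sigma k^{H-1}$, which is the color range of a window measured in kernel sizes.

Our main result is Theorem 3.1. When $\rho<\infty$, $H>2/(q+2)$ and $\sigma\le k$, the number of superpixels per pixel is
$$k^{-2}A^{\min(q,\,2/H)+o(1)}\qquad\text{as } A\to\infty .$$
In this regime, **the exponent in the scaling rule is the fractal dimension of the image graph.** For a Brownian color image it is $7/2$.

For smaller $H$ we do not obtain the exact exponent. We do prove that the inverse-square law fails as soon as there are two channels. The law is correct up to constants when $A\le1$, and at every contrast when $d_m=\infty$ (Theorem 3.2).

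Section 2 sets up the algorithm. Section 3 states the results and sketches the proofs, and Section 4 draws the consequences for tuning. Complete proofs are in the supplementary material.

### 1.2 Related work

The closest work is Garreau (2022), described above. Other analyses of quickshift and its relatives concern independent samples from a fixed density: see Jiang (2017), Tobin and Zhang (2023), and Zhang and Chen (2026). The modes of kernel estimates built from independent samples are counted by Mammen (1995) and by Geshkovski et al. (2024). In our setting the points lie on a fractal surface and are strongly dependent. Moreover, the density is maximized only over that surface.

Pentland (1984) proposed fractional Brownian fields as image models. Averaged over many scenes, image spectra are close to the endpoint $H=0$ (Ruderman and Bialek, 1994). The dimension of the graph is classical (Adler, 1977), but it only suggests an upper bound on the count. Our contribution is mainly the lower bounds.

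The proofs borrow three ideas. The first is the Fourier method for local times of Berman (1969), surveyed by Geman and Horowitz (1980). The second is local modification at bounded cost, as in the finite-energy arguments of percolation (Newman and Schulman, 1981). The third is the search for a scale at which a Gaussian field is well behaved, as in Talagrand (1995, 1998).

## 2 QUICKSHIFT: DEFINITIONS

Let $\xi:\mathbb Z^2\to\mathbb R^q$ be an image and let the kernel size $k\ge1$ be an integer. Write $d_m=\rho k$ with $\rho\in(0,\infty]$. The *window* of a pixel $x$ is the set of pixels $y$ with $|x-y|_\infty\le3k$.

### 2.1 Density estimation

The density at $x$ is
$$P_x=\sum_{|y-x|_\infty\le 3k}\exp\Big(-\frac{|x-y|^2+|\xi_x-\xi_y|^2}{2k^2}\Big).$$
Implementations add a tiny noise to break ties. We omit it, since ties between densities have probability zero in our model. We make no other change to the algorithm.

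### 2.2 Graph construction

Among the pixels $y$ in the window of $x$ with $P_y>P_x$, take one that minimizes $|x-y|^2+|\xi_x-\xi_y|^2$. If this minimum is at most $d_m^2$, link $x$ to $y$. A pixel with no outgoing link is a *root*. The graph is a forest, so a finite image has exactly one superpixel per root.

### 2.3 Counting superpixels

Whether $x$ is a root depends only on color differences within distance $6k$ of $x$. If $\xi$ has stationary increments, the probability
$$\lambda=\mathbb P(x\text{ is a root})$$
does not depend on $x$. An $n\times n$ crop then has $\lambda n^2+O(kn)$ superpixels on average. We call $\lambda$ the number of superpixels per pixel.

## 3 FRACTAL PATCHES

**Assumption 3.1 (Fractal image).** We have $\xi_x=\sigma B_x$ with $\sigma>0$. The $q\ge1$ coordinates of $B$ are independent, continuous, centered Gaussian fields on $\mathbb R^2$, with $B_0=0$ and
$$\mathbb E(B^i_u-B^i_v)^2=|u-v|^{2H},\qquad 0<H<1 .$$

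Adjacent pixels thus differ by about $\sigma$ in each channel. We set
$$A=\sigma k^{H-1},\qquad \theta=\min(q,2/H),\qquad D=2+(1-H)\theta .$$
The number $D$ is the Hausdorff dimension of the graph of $B$. Throughout, $c$ and $C$ denote positive constants that depend only on $q$, $H$ and $\rho$.

### 3.1 Finite maximal distance

**Theorem 3.1 (Number of superpixels).** *Suppose that Assumption 3.1 holds and that $\rho<\infty$.*

*(i) For all $k$ and $\sigma$,*
$$c\,k^{-2}\le\lambda\le C\,k^{-2}(1+A)^{\theta}.$$

*(ii) If $H>2/(q+2)$, $\sigma\le k$ and $A\ge2$, then*
$$\lambda\ge k^{-2}A^{\theta}\exp\big(-C(\log A)^{4/5}\big).$$

*(iii) If $H\le2/(q+2)$, $\sigma\le k$ and $A\ge2$, then*
$$\lambda\ge k^{-2}A^{q-1}\exp\big(-C(\log A)^{4/5}\big).$$

The graph of the image meets about $k^{-2}A^\theta$ cubes of side $k$ per pixel. Part (ii) therefore says that **quickshift creates nearly as many superpixels as the image has room for.** This does not follow from the geometry of the graph alone. A smooth density with few maxima can drain a very large set into a few roots.

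*Sketch of the proof.* Roots are separated in $\mathbb R^{2+q}$, which gives the upper bound. For (ii) and (iii), we exhibit many places where a cheap change of the image would create a root. The Cameron–Martin formula then shows that the unchanged image has almost as many roots. Call the set of colors present in a window its *gamut*. There are two constructions.

The first works inside the gamut, for $2/(q+2)<H\le2/q$. If a color is visited by $n$ small pieces of the image, the density fluctuates by about $\sqrt n$ between neighboring colors. Pulling every piece toward that color by $O(n^{-1/2})$ kernel sizes has bounded cost and creates a peak. A second, local change puts a pixel on top of the peak.

The second works at the boundary of the gamut. We push a small, nearly constant patch into an empty region of color space, where it forms its own cluster. Boundary points are atypical, so a suitable patch has to be found by a search over many scales. This gives (iii). It also gives (ii) for $H>2/q$, when the gamut has empty regions near most of its points. ∎

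### 3.2 Infinite maximal distance

**Theorem 3.2 (Inverse-square law).** *Suppose that Assumption 3.1 holds and that $d_m=\infty$. Then $c\,k^{-2}\le\lambda\le C\,k^{-2}$ for all $k$ and $\sigma$.*

The constants do not depend on $\sigma$. So **the anomalous exponent comes from the cutoff $d_m$ acting on colors.**

*Sketch of the proof.* Two roots cannot lie in each other's window. For the lower bound, we remove the smooth part of the image to obtain a field with finite range of dependence. For that field, the center of a large square beats its border with probability bounded below. Restoring the smooth part has bounded cost. ∎

## 4 CONSEQUENCES FOR TUNING

In Sections 4.1 and 4.2 we work under Assumption 3.1, with $\rho<\infty$ fixed and $\sigma\le k$.

### 4.1 Changing the hyperparameters

Let $k_*=\sigma^{1/(1-H)}$, so that $A=(k_*/k)^{1-H}$. Write $\lambda(k)$ for the count at kernel size $k$. Substituting in Theorem 3.1 gives the following.

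**Corollary 4.1 (Scaling rule).** *Let $k'=\kappa k$ be an integer, with $\kappa\to\infty$, and let $A$ be the contrast at $k$.*

*(a) If $H>2/(q+2)$, $k'\le k_*$ and $(\log A)^{4/5}=o(\log\kappa)$, then $\lambda(k)/\lambda(k')=\kappa^{D+o(1)}$.*

*(b) If $H\le2/(q+2)$ and $k'=\lceil k_*\rceil$, then*
$$\kappa^{2+(q-1)(1-H)-o(1)}\le\lambda(k)/\lambda(k')\le C\kappa^{2+q(1-H)}.$$

For $q=3$, the exponent is $2/H$ when $H\ge2/3$ and $5-3H$ when $2/5<H\le2/3$. When $H\le2/5$, it lies between $4-2H$ and $5-3H$ in the sense of (b).

### 4.2 Changing the resolution

Sample the same scene $\kappa$ times more finely, with $\kappa$ an integer. This replaces $\sigma$ by $\sigma\kappa^{-H}$. Multiply $k$ and $d_m$ by $\kappa$, and multiply the colors by a weight $w$ (the *ratio* hyperparameter). The new contrast is $wA/\kappa$, so Theorem 3.1 applies again.

**Corollary 4.2 (Rescaling an image).** *Let $H>2/(q+2)$ and $A\ge2$. Up to a factor $\exp(O((\log A)^{4/5}))$, uniform in $\kappa$, the number of superpixels per unit area of the scene*

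- *is divided by $\kappa^\theta$ if $w=1$ and $\kappa\le A$;*
- *is unchanged if $w=\kappa$.*

In this model, **the color weight should be rescaled together with $k_s$ and $d_m$.**

### 4.3 Comparison with reported measurements

Table 2 of Garreau (2022) gives the effect of halving $(k_s,d_m)$ on three datasets, starting from $k_s=5$.

| $d_m$ | factor on the count | implied exponent |
|---|---|---|
| $\infty$ | 3.7 to 3.8 | 1.9 |
| 18 | 5.5 to 10.9 | 2.5 to 3.4 |
| 10 | 8.1 to 16.3 | 3.0 to 4.0 |

The first row agrees with Theorem 3.2. The other rows lie in the range $(2,5)$ of our exponents for three channels. The comparison is only qualitative, since our results are asymptotic. We ran no new experiments.

## 5 CONCLUSION

On fractional Brownian images with $H>2/(q+2)$, in the high-contrast regime of Theorem 3.1, the superpixel count is governed by the dimension of the image graph. The inverse-square law is recovered at low contrast, or when the maximal distance is infinite.

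The exact exponent for $H\le2/(q+2)$ remains open. Below this threshold the fine fluctuations of the density are smaller than its trend across colors. We therefore expect an exponent smaller than $D$, but we have not proved this. Removing the subpolynomial factor from Theorem 3.1(ii) is also open.

# Supplementary material

Section A collects the tools. Section B proves Theorem 3.1(i) and Theorem 3.2. Section C proves Theorem 3.1(ii) for $H\le2/q$, and Section D proves the remaining cases.

## A TOOLS

### A.1 Rescaling and Gaussian facts

Put $X_u=k^{-H}B_{ku}$, which has the same law as $B$. From now on, pixels are the points of $\mathbb L=k^{-1}\mathbb Z^2$. Let
$$\varepsilon=1/A,\qquad s=\varepsilon^{1/H},\qquad L=\log(1/\varepsilon).$$
The condition $\sigma\le k$ reads $ks\ge1$.

Write $Q_r(u)=u+[-r,r]^2$ and $Q_r=Q_r(0)$. Let $g(t)=e^{-|t|^2/2}$, in any dimension. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on $Q_1$ and is supported in $Q_2$. The Lebesgue measure of a set $V$ is denoted $|V|$.

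In these units,
$$P_u=\sum_{v\in\mathbb L\cap Q_3(u)}g(u-v)\,g\big((X_u-X_v)/\varepsilon\big).$$
We will use the following sufficient condition:
$$u\text{ is a root if } P_u\ge P_v\text{ for all pixels } v\in Q_3(u)\text{ with }|X_v-X_u|\le\rho\varepsilon. \tag{1}$$
Roots depend only on increments, so additive constants in $X$ play no role. We need four standard facts.

**(F1)** The oscillation of $X$ on $Q_r(u)$ is distributed as $r^H$ times its oscillation on $Q_1$. The latter has a Gaussian tail.

**(F2)** A smooth, compactly supported $h$ has Cameron–Martin norm given by $\|h\|^2=C\int|\omega|^{2+2H}|\hat h(\omega)|^2d\omega$. For any event $\mathcal E$,
$$\mathbb P(X\in\mathcal E)=\mathbb E\big[\mathbf 1\{X+h\in\mathcal E\}\,e^{-I(h)-\|h\|^2/2}\big], \tag{2}$$
where $I(h)$ is linear in $h$ and has law $\mathcal N(0,\|h\|^2)$ (Bogachev, 1998, Section 2.4).

Suppose that $\|h\|\le M$ and $\mathbb P(X+h\in\mathcal E)\ge p$. The event $I(h)>M\sqrt{2\log(2/p)}$ has probability at most $p/2$. Discarding it in (2) gives
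$$\mathbb P(X\in\mathcal E)\ge\frac p2\exp\Big(-\frac{M^2}2-M\sqrt{2\log(2/p)}\Big). \tag{3}$$
Both (2) and (3) hold for any centered Gaussian field, with its own Cameron–Martin norm.

**(F3)** The support of a centered Gaussian measure is the closure of its Cameron–Martin space (Bogachev, 1998, Section 3.6). Hence the event
$$\Omega=\{X^1_u-X^1_v\ge1\text{ for all }u\in Q_{1/2},\ v\in Q_8\setminus Q_1\}$$
has positive probability.

**(F4)** If $Hq=2$, then $|X(Q_1)|=0$ almost surely (Talagrand, 1998; see also Dalang et al., 2017).

### A.2 Coarse and fine scales

**Lemma A.1 (Decomposition).** *For $0<r\le1$, the field $X$ has the same increments in law as a sum $Y+Z$ of independent centered Gaussian fields with the following properties.*

*(a) $Y$ is smooth, $Y_0=0$, and $\mathbb E|\nabla^jY_u|^2\le Cr^{2H-2j}$ for $j=1,2$.*

*(b) $Z$ is stationary with positive spectral density, $\mathbb E|Z_u|^2\le Cr^{2H}$, and its covariance vanishes beyond distance $r$.*

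*(c) For smooth, compactly supported $h$, the Cameron–Martin norm for $Z$ satisfies*
$$\|h\|_Z^2\le Cr^{-2-2H}\int\big(|h|^2+r^4|\Delta h|^2\big).$$

*Proof.* Let $\psi\ge0$ be smooth, radial, nonzero, and supported in the disk of radius $1/2$. The spectral density of each channel is a multiple of $|\omega|^{-2-2H}$. By scaling, it equals
$$C\int_0^\infty t^{1+2H}\hat\psi(t\omega)^2\,dt .$$
Give the part $t\le r$ to $Z$ and the rest to $Y$.

Since $\int|\omega|^{2j}\hat\psi(t\omega)^2d\omega=C_jt^{-2-2j}$, the moment bounds follow, and $Y$ has derivatives of all orders. The inverse Fourier transform of $\hat\psi(t\,\cdot)^2$ is supported in the disk of radius $t$, which gives the finite range.

As $\hat\psi(0)>0$, the spectral density $f_Z$ of $Z$ is at least $c\min(r,1/|\omega|)^{2+2H}$. Now (c) follows from $\|h\|_Z^2=C\int|\hat h|^2/f_Z$ and $2+2H\le4$. ∎

### A.3 From modified images to the true image

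In the next lemma and in Sections C and D, we assume that $ks\ge1$ and that $\varepsilon$ is smaller than a constant. This suffices, because for bounded $A$ parts (ii) and (iii) of Theorem 3.1 follow from part (i). We write $x\preceq y$ for $x\le\exp(CL^{4/5})\,y$.

**Lemma A.2 (Promotion).** *Let $s\le r\preceq s$ and $R\preceq\varepsilon$. Let $\mathcal B\subset Q_2$ be deterministic, with $\#\mathcal B\preceq s^{-2}$. For each $b\in\mathcal B$, let $\mathcal F_b$ be a deterministic set of smooth, compactly supported functions of norm at most $CL^{3/10}$, with $\#\mathcal F_b\preceq1$.*

*Call $b$ promotable if $X+h$ has a root in $Q_r(b)$ for some $h\in\mathcal F_b$. Let $V$ be the union, over promotable $b$, of the balls of center $X_b$ and radius $R$. If $\mathbb E|V|\succeq\varepsilon^{q-\tau}$ for a fixed $\tau\ge0$, then $k^2\lambda\succeq\varepsilon^{-\tau}$.*

*Proof.* We have $\mathbb E|V|\le CR^q\sum_b\mathbb P(b\text{ is promotable})$. So there are $b$ and $h\in\mathcal F_b$ such that $X+h$ has a root in $Q_r(b)$ with probability $p\succeq s^2\varepsilon^{-\tau}$.

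In particular, $\log(2/p)\le CL$. By (3), the field $X$ itself has a root in $Q_r(b)$ with probability $\succeq s^2\varepsilon^{-\tau}$. This probability is at most $\lambda(2kr+1)^2\preceq\lambda k^2s^2$. ∎

## B BOUNDS AT EVERY CONTRAST

### B.1 Upper bounds

For distinct pixels $u$ and $v$, the difference $P_u-P_v$ is an analytic function of a nondegenerate Gaussian vector of increments. It is not identically zero: take all colors equal except $X_u$, and send $X_u$ to infinity. So there are almost surely no ties.

Two roots in $Q_1$ lie in each other's window. They must therefore satisfy
$$|u-v|^2+|X_u-X_v|^2/\varepsilon^2>\rho^2 .$$
If $\rho=\infty$, then $Q_1$ contains at most one root, and $\lambda\le k^{-2}$.

If $\rho<\infty$, a square of side $r\le1$ on which $X$ has oscillation $o$ contains at most $C(1+o/\varepsilon)^q$ roots. Covering $Q_1$ by such squares and using (F1), we get
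$$k^2\lambda\le Cr^{-2}(1+r^HA)^q .$$
The choices $r=1$ and $r=\min(1,s)$ give $k^2\lambda\le C(1+A)^\theta$.

### B.2 Lower bound

A root for $\rho=\infty$ is a root for every $\rho$, so we take $\rho=\infty$. Apply Lemma A.1 with $r=1$, and first run the algorithm on $Z$.

Let $M_0$ be the largest density in $Q_1$. Its law has no atoms, because each density is a nonconstant analytic function of a nondegenerate Gaussian vector. Cover the ring $Q_{15}\setminus Q_{12}$ by $J$ integer translates of $Q_1$, where $J$ is an absolute constant. Choose $t$ with $\mathbb P(M_0>t)=1/(2J)$.

By stationarity and a union bound, all densities in the ring are at most $t$ with probability at least $1/2$. This event depends on $Z$ outside $Q_9$, whereas $M_0$ depends on $Z$ in $Q_4$. The two are therefore independent. So with probability at least $1/(4J)$, the densest pixel of $Q_{15}$ lies in $Q_{12}$, and it is then a root.

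The existence of a root in $Q_{12}$ depends only on the field in $Q_{18}$. There $Y$ coincides with $\tilde Y=\chi(\cdot/18)Y$. By Lemma A.1, $\|\tilde Y\|_Z\le C$ with probability at least $1/2$.

Condition on such a $Y$ and apply (3) to $Z$, with the shift $-\tilde Y$. We find that $Y+Z$ has a root in $Q_{12}$ with probability at least $c$. Hence $\lambda\ge ck^{-2}$. This completes the proofs of Theorem 3.1(i) and Theorem 3.2. ∎

## C INSIDE THE GAMUT

In this section $2/(q+2)<H\le2/q$. We prove that $k^2\lambda\succeq\varepsilon^{-q}$. Set
$$n_0=(ks)^2\ge1,\qquad \mu=\varepsilon^qs^{-2}\ge1,\qquad R_0=3\sqrt q+\rho .$$

We look at the image relative to a reference color $\zeta$, through the field $W=X-\zeta$. Let $\mathbb M$ be the product of $\mathbb P$ and Lebesgue measure in $\zeta$. We also write $\mathbb M$ for the corresponding integral. The distribution of $W$ under $\mathbb M$ depends only on the law of the increments of $X$.

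Define
$$N(u,z)=\frac1{n_0}\sum_{v\in\mathbb L\cap Q_1}g(u-v)\,g(z-W_v/\varepsilon),\qquad N_*=N(0,0).$$
For $u\in Q_1$, we have $e^{-4}N_*\le N(u,0)\le eN_*$ and $|\nabla_uN(u,z)|\le CN(u,z)$.

### C.1 Moment computations

**Lemma C.1 (Moments).** *Let $w$ be bounded and let $\varphi$ be a Schwartz function on $\mathbb R^q$. Put*
$$T=\frac1{n_0}\sum_{v\in\mathbb L\cap Q_1}w(v)\,\varphi(W_v/\varepsilon).$$
*Then $\mathbb M|T|\le C\mu$ and $\mathbb MT^2\le C\mu^2L$. If $\int\varphi=0$, then $\mathbb MT^2\le C\mu$. The constants are uniform over bounded sets of $w$ and $\varphi$.*

*Proof.* The first bound follows by integrating each term over $\zeta$. Plancherel's identity in $\zeta$ gives
$$\mathbb MT^2=\frac{\varepsilon^q}{(2\pi)^qn_0^2}\int|\hat\varphi(\omega)|^2\sum_{v,v'}w(v)w(v')\exp\Big(-\frac{|\omega|^2|v-v'|^{2H}}{2s^{2H}}\Big)d\omega .$$
For fixed $v$, the sum of the exponentials over $v'$ is at most $C\min(k^2,\,1+n_0|\omega|^{-2/H})$. Hence
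$$\mathbb MT^2\le C\mu\int|\hat\varphi(\omega)|^2\min\big(s^{-2},\,1+|\omega|^{-2/H}\big)\,d\omega .$$
Splitting at $|\omega|=\varepsilon$ and $|\omega|=1$ bounds the integral by $C\mu L$.

If $\int\varphi=0$, then $|\hat\varphi(\omega)|\le C|\omega|$. The integral is then bounded, because $2-2/H+q>0$. ∎

We select colors according to the size-biased measure $\mathbb M^*=(N_*/\mu)\,\mathbb M$. For every $f\ge0$ and $t>0$,
$$\mathbb M^*(f>tN_*)\le\frac{\mathbb Mf}{t\mu}. \tag{4}$$

**Lemma C.2 (Typical colors).** *Let $\mathcal C$ be the event that $|W_v|\ge1/2$ on $Q_8\setminus Q_1$. Then $\mathbb M^*(\mathcal C)\ge c_0$ for a constant $c_0>0$. For every fixed $t_0$, as $\varepsilon\to0$,*
$$\mathbb M^*\big(N_*\notin[t_0,\mu L^2]\big)\to0 .$$

*Proof.* On the event $\Omega$ of (F3), take a pixel $v\in Q_{1/2}$ and a color with $|\zeta-X_v|\le\varepsilon$. Then $\mathcal C$ holds, and $v$ contributes at least $c/n_0$ to $N_*$. Summing over $v$ gives
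$$\mathbb M^*(\mathcal C)\ge \frac{c\,k^2\varepsilon^q}{n_0\,\mu}=c .$$

By Lemma C.1, $\mathbb M^*(N_*>\mu L^2)\le C/L$.

Let $S$ be the $\sqrt\varepsilon$-neighborhood of $X(Q_1)$. Separating the cases $\zeta\in S$ and $\zeta\notin S$ gives
$$\mathbb M^*(N_*<t_0)\le\frac{t_0\,\mathbb E|S|}{\mu}+C\int_{|t|\ge\varepsilon^{-1/2}}g(t)\,dt .$$
If $Hq<2$, then $\mu\to\infty$ and $\mathbb E|S|\le C$. If $Hq=2$, then $\mathbb E|S|\to0$ by (F4) and dominated convergence. ∎

### C.2 Creating a peak

Say that $W$ is *$n$-peaked* if the following hold for all $u\in Q_1$. The constant $C_2$ is fixed in the proof of Proposition C.1.

- **(P1)** $|W_v|\ge1/4$ on $Q_8\setminus Q_1$.
- **(P2)** $N(u,z)\ge N(u,z')+\sqrt n$ whenever $|z|\le1$ and $\sqrt{2q}\le|z'|\le R_0$.
- **(P3)** $N(u,z)\le C_2n$ whenever $|z|\le R_0$.

**Proposition C.1 (Many colors are peaks).** *Fix a large enough power of two $t_0$. For small $\varepsilon$, there is a deterministic $n\in[t_0,\mu L^2]$ such that*
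$$\mathbb M(W\text{ is }n\text{-peaked})\ge cL^{-3}.$$

*Proof.* Let $\eta\in(0,1)$ be a constant, chosen below. Write $X=Y+Z$ as in Lemma A.1, with $r^H=\eta\varepsilon$. Put $\phi(t)=t\,g(t)$ and $\bar g(t)=e^{-|t|^2/4}$, and define
$$h^0_v=-\varepsilon\,\chi(v)\,\phi\big((Y_v-\zeta)/\varepsilon\big).$$
This shift pulls colors toward $\zeta$, and it does not depend on $Z$.

*Cost of the shift.* The chain rule gives
$$|h^0_v|+r^2|\Delta h^0_v|\le C\varepsilon\,\bar g\Big(\frac{Y_v-\zeta}{\varepsilon}\Big)\Big(1+\frac{r^2|\nabla Y_v|^2}{\varepsilon^2}+\frac{r^2|\nabla^2Y_v|}{\varepsilon}\Big)\mathbf 1_{Q_2}(v).$$
The last parenthesis has bounded moments, by Lemma A.1(a). Integrate the square first over $\zeta$, and use Lemma A.1(c). With $I(h^0)$ defined for $Z$, conditionally on $(Y,\zeta)$, we obtain
$$\mathbb M\,I(h^0)^2=\mathbb M\|h^0\|_Z^2\le Cr^{-2-2H}\varepsilon^{2+q}=C\eta^{-2-2/H}\mu. \tag{5}$$

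*Effect of the shift.* Let $0<a\le1$, and let $N^a$ be the function $N$ computed from $W+ah^0$. For $|z|\le R_0$, Taylor's formula gives
$$g\big(z-t+a\phi(y)\big)=g(z-t)+a\,\phi(t)\cdot\nabla g(z-t)+O\big((a|y-t|+a^2)\,\bar g(t)\big).$$
We apply this with $t=W_v/\varepsilon$ and $y=t-Z_v/\varepsilon$. Since $\phi=-\nabla g$ and $g*g=\pi^{q/2}\bar g$, we have
$$p(z):=(2\pi)^{-q/2}\int\phi(t)\cdot\nabla g(z-t)\,dt=2^{-q/2}\Big(\frac q2-\frac{|z|^2}4\Big)\bar g(z).$$
So $p\ge c$ on $\{|z|\le1\}$, and $p\le0$ on $\{|z|^2\ge2q\}$.

The two functions
$$t\mapsto g(z-t)-g(t),\qquad t\mapsto\phi(t)\cdot\nabla g(z-t)-p(z)g(t)$$
have integral zero, and so do all their derivatives in $z$. Let $T_1(u,z)$ and $T_2(u,z)$ be the corresponding sums of Lemma C.1, with weight $w=g(u-\cdot)$. Let $F$ be the supremum of $|T_1|+|T_2|$ over $u\in Q_1$ and $|z|\le R_0$. Lemma C.1 applies to every derivative in $(u,z)$, so the Sobolev embedding gives $\mathbb MF^2\le C\mu$.

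Next, set
$$E_1=\frac1{n_0}\sum_{v\in\mathbb L\cap Q_1}\bar g(W_v/\varepsilon)\frac{|Z_v|}\varepsilon,\qquad E_2=\frac1{n_0}\sum_{v\in\mathbb L\cap Q_1}\bar g(W_v/\varepsilon).$$
Integrating over $\zeta$ first gives $\mathbb ME_1\le C\eta\mu$ and $\mathbb ME_2\le C\mu$. Summing the Taylor expansion, we get, for $u\in Q_1$ and $|z|\le R_0$,
$$\big|N^a(u,z)-(1+ap(z))N(u,0)\big|\le F+C_1(aE_1+a^2E_2). \tag{6}$$

*Choice of constants.* Let $\mathcal G$ be the event that $\mathcal C$ holds, that $t_0\le N_*\le\mu L^2$, and that
$$F^2+E_1/\eta+E_2\le K_1N_*,\qquad\|h^0\|_Z^2+I(h^0)^2\le K_2N_* .$$
By (4), (5) and Lemma C.2, we can choose $K_1$ independent of $\eta$, and $K_2$ depending on $\eta$, so that $\mathbb M^*(\mathcal G)\ge c_0/2$ for small $\varepsilon$.

There are $O(L)$ powers of two in $[t_0,\mu L^2]$. For one of them, $n$, the event $\mathcal G_n=\mathcal G\cap\{n\le N_*<2n\}$ has $\mathbb M^*(\mathcal G_n)\ge c/L$. Therefore
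$$\mathbb M(\mathcal G_n)\ge \frac{c\mu}{nL}\ge cL^{-3}.$$

Take $a=K_3/\sqrt n$. On $\mathcal G_n$, for $z$ and $z'$ as in (P2), inequality (6) gives
$$N^a(u,z)-N^a(u,z')\ge\big(c_1-2C_1K_1(\eta+a)\big)aN_*-2\sqrt{K_1N_*},$$
where $c_1>0$ depends only on $q$. We now fix the constants in this order:

1. Choose $\eta$ so that $2C_1K_1\eta\le c_1/4$.
2. Choose $K_3$ so that $c_1K_3/2\ge1+2\sqrt{2K_1}$.
3. Take $t_0$ so large that $a\le1$ and $2C_1K_1a\le c_1/4$.

The difference above is then at least $\sqrt n$. So on $\mathcal G_n$, the field $W+ah^0$ satisfies (P2). It satisfies (P1) because $|ah^0|\le\varepsilon$. It satisfies (P3) by (6), with a constant $C_2$ that does not depend on $t_0$.

Finally, $\|ah^0\|_Z^2+I(ah^0)^2\le2K_2K_3^2$ on $\mathcal G_n$. Apply (2) to $Z$, conditionally on $(Y,\zeta)$, and integrate. This gives $\mathbb M(W\text{ is }n\text{-peaked})\ge c\,\mathbb M(\mathcal G_n)$. ∎

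### C.3 Putting a pixel on the peak

Let $\mathcal B=s\mathbb Z^2\cap Q_2$. Let $\mathcal F_b$ consist of the functions
$$\varepsilon\,e\,\chi\big((\cdot-b)/s\big),$$
where $e$ ranges over a fixed finite $1$-net of the ball of radius $R_0$ in $\mathbb R^q$ that contains $0$. By scaling, these functions have bounded norm.

**Lemma C.3 (A peak yields a root).** *Let $t_0$ be large enough and let $W$ be $n$-peaked, with $n\in[t_0,\mu L^2]$. Then there are a pixel $x$ with $|W_x|\le R_0\varepsilon$, a point $b\in\mathcal B$ with $x\in Q_s(b)$, and $h\in\mathcal F_b$ such that $W+h$ has a root in $Q_{2s}(b)$.*

*Proof.* Put $z_v=W_v/\varepsilon$, and let $\Gamma$ be the set of pixels $v\in Q_1$ with $|z_v|\le R_0$.

This set is not empty. Otherwise, since $\Delta g(t)=(|t|^2-q)g(t)$, the function $N(0,\cdot)$ would be subharmonic on the ball of radius $\sqrt{2q}$. The maximum principle would then contradict (P2).

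By (P1), the pixels outside $Q_1$ contribute at most $Ck^2g(1/(8\varepsilon))\le n_0$ to the density of any $v\in\Gamma$. Hence
$$|P_v/n_0-N(v,z_v)|\le1\qquad(v\in\Gamma).$$

Let $x$ maximize $P$ over $\Gamma$, and choose $b$ with $x\in Q_s(b)$. If $|z_x|\le3\sqrt q$, then all the competitors in (1) belong to $\Gamma$, by (P1). So $x$ is a root, and we take $h=0$.

Otherwise, choose $h\in\mathcal F_b$ whose vector $e$ satisfies $|z_x+e|\le1$. Mark with a prime the quantities computed from $W+h$. The shift changes at most $Cn_0$ colors, each by at most $C\varepsilon$. So, with the *unshifted* function $N$,
$$|P'_v/n_0-N(v,z'_v)|\le C\qquad(v\in\Gamma').$$
In particular, $x\in\Gamma'$ and $P'_x/n_0\ge N(x,z'_x)-C$. We compare $x$ with two kinds of pixels $v\in\Gamma'$.

If $v\notin Q_{2s}(b)$, then $v\in\Gamma$ and $z'_v=z_v$. By the choice of $x$ and by (P2),
$$P'_v/n_0\le N(x,z_x)+C\le N(x,z'_x)-\sqrt n+C .$$

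If $v\in Q_{2s}(b)$ and $|z'_v|>3\sqrt q$, then (P2), (P3) and the gradient bound on $N$ give
$$P'_v/n_0\le N(v,z'_x)-\sqrt n+C\le N(x,z'_x)+Csn-\sqrt n+C .$$

Now $s\sqrt n\le\varepsilon^{q/2}L\to0$, and $n\ge t_0$ is large. In both cases, therefore, $P'_v<P'_x$. The maximizer of $P'$ over $\Gamma'$ thus lies in $Q_{2s}(b)$ and satisfies $|z'|\le3\sqrt q$. By (1) and (P1), it is a root. ∎

### C.4 End of the proof

By (F1), outside an event of probability $e^{-cL^2}$, the oscillation of $X$ on every $Q_s(b)$ is at most $L\varepsilon$. By Lemma C.3, every color $\zeta$ for which $X-\zeta$ is $n$-peaked then belongs to the set $V$ of Lemma A.2, with $r=2s$ and $R=(R_0+L)\varepsilon$.

All such colors lie within distance $1$ of $X(Q_1)$, so their total volume has a bounded second moment. By the Cauchy–Schwarz inequality, the exceptional event is negligible. Proposition C.1 therefore gives $\mathbb E|V|\ge cL^{-3}$, and Lemma A.2 applies with $\tau=q$. ∎

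## D AT THE BOUNDARY OF THE GAMUT

Let $\tau=2/H$ if $Hq>2$, and let $\tau=q-1$ if $Hq\le2$ and $q\ge2$. We prove that $k^2\lambda\succeq\varepsilon^{-\tau}$. This completes the proof of Theorem 3.1, since for $q=1$ part (iii) follows from part (i).

Set
$$m=\lceil\sqrt L\,\rceil,\qquad K=L^{3/10},\qquad R=8^m\varepsilon .$$

### D.1 Empty balls

Let $\mathcal K=X(\mathbb L\cap Q_8)$. Let $U$ be the set of colors whose distance to $\mathcal K$ lies in $[R,C_0R]$ and is attained at a pixel of $Q_1$.

**Lemma D.1 (Size of the boundary).** *For a suitable constant $C_0\ge2$, we have $\mathbb E|U|\ge cR^{q-\tau}$.*

*Proof.* Keep $d$ of the channels, with $Hd\ne2$, and let $\varepsilon\le\delta\le1$. Put
$$f(\zeta)=k^{-2}\sum_{v\in\mathbb L\cap Q_{1/2}}\mathbf 1\{|X_v-\zeta|\le\delta\},$$
and let $S_\delta=\{f>0\}\subset\mathbb R^d$. Then $\int f\ge c\delta^d$. Since $\delta^{1/H}\ge1/k$,
$$\mathbb E\int f^2\le C\delta^dk^{-4}\sum_{v,v'}\min\big(1,\delta^d|v-v'|^{-Hd}\big)\le C\delta^{d+\min(d,2/H)} .$$
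The Cauchy–Schwarz inequality yields
$$\mathbb E\big[\mathbf 1_\Omega|S_\delta|\big]\ge c\,\delta^{d-\min(d,2/H)}. \tag{7}$$

Suppose that $Hq>2$. Cover $Q_8$ by squares of side $R^{1/H}$. By (F1), the $R$-neighborhood of $\mathcal K$ has expected volume at most $CR^{q-2/H}$. On $\Omega$, every point of $S_{C_0R}$ outside this neighborhood belongs to $U$. Apply (7) with $d=q$ and $\delta=C_0R$, and take $C_0$ large.

Suppose now that $Hq\le2$. Use the last $d=q-1$ channels and $\delta=R$. On $\Omega$, take $\zeta'\in S_R$, and a pixel $v\in Q_{1/2}$ whose last $q-1$ channels are within $R$ of $\zeta'$. Follow the half-line $\{(t,\zeta'):t\ge X^1_v\}$.

Along it, the distance to $\mathcal K$ is $1$-Lipschitz, starts at a value at most $R$, and tends to infinity. It therefore lies in $[R,2R]$ on a set of length at least $R$. The half-line stays at distance at least $1$ from the colors of $Q_8\setminus Q_1$, so this set is contained in $U$. By (7), $\mathbb E|U|\ge cR$. ∎

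### D.2 A quiet spot near every pixel

Let $r_0$ be the largest number of the form $2^j/k$, with $j\in\mathbb Z$, such that $K(2r_0)^H\le\varepsilon$. Put $r_j=2^jr_0$. Then
$$c\,\varepsilon/K\le r_0^H\le\varepsilon/K,\qquad s\le r_m,\qquad r_{2m+1}\preceq s .$$

Let $\mathcal B=\max(r_0,1/k)\,\mathbb Z^2\cap Q_2$. Then $\#\mathcal B\preceq s^{-2}$, and every pixel of $Q_1$ lies in $Q_{r_0}(b)$ for some $b\in\mathcal B$.

For $b\in\mathcal B$ and $m<i\le2m$, the point $b_i=b+(r_i,0)$ is a pixel. For $0\le j\le i+1$, set
$$o_{ij}=\sup_{v\in Q_{r_j}(b_i)}|X_v-X_{b_i}| .$$

**Lemma D.2 (Good scale).** *With probability at least $1-\exp(-cL^{11/10})$, every $b\in\mathcal B$ has an index $i\in(m,2m]$ such that*
$$\sum_{j=0}^{i+1}o_{ij}^2\,r_j^{-2H}\le K^2 .$$

*Proof.* Fix $b$, and let $S^2=\sum_{i,j}o_{ij}^2r_j^{-2H}$. By (F1), $\mathbb ES\le Cm$. Also, $S$ is the supremum of the centered Gaussian variables
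$$\sum_{i,j}e_{ij}\cdot(X_{v_{ij}}-X_{b_i})\,r_j^{-H},\qquad v_{ij}\in Q_{r_j}(b_i),\quad\sum_{i,j}|e_{ij}|^2\le1 .$$
We claim that their variances are bounded by a constant.

In one channel, the covariance of $X_u-X_v$ and $X_{u'}-X_{v'}$ is
$$\tfrac12\big(|u-v'|^{2H}+|v-u'|^{2H}-|u-u'|^{2H}-|v-v'|^{2H}\big).$$
Suppose that the two increments lie in squares of half-sides $r\le r'$, whose centers are at distance $\delta$. If $\delta\le8r'$, the covariance is at most $C(r^{2H}+r\,r'^{\,2H-1})$ in absolute value. If $\delta>8r'$, it is a mixed second difference, bounded by $Crr'\delta^{2H-2}$.

Let $\gamma=\min(H,1-H)$ and $J=\max(j,j')$. The normalized increments indexed by $(i,j)$ and $(i',j')$ then have covariance bounded in absolute value by
$$C\,2^{-\gamma|j-j'|}\big(1+|b_i-b_{i'}|/r_J\big)^{-\gamma}.$$

Fix $i$, $j$ and $j'$, and sum the last factor over $i'\ge j'-1$. At most $|j-j'|+3$ of these indices satisfy $i'\le J$ or $i'=i$. For the others, $|b_i-b_{i'}|\ge r_{i'}/2$, so they contribute a bounded geometric series. Summing next over $j'$, we see that the covariance matrix has bounded absolute row sums. Its operator norm is therefore bounded, which proves the claim.

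We have $\sqrt m\,K\gg m$. The Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1) thus gives
$$\mathbb P(S^2>mK^2)\le\exp(-cmK^2)\le\exp(-cL^{11/10}).$$
If $S^2\le mK^2$, one of the $m$ indices $i$ is suitable. A union bound over the at most $e^{CL}$ points $b$ completes the proof. ∎

### D.3 Lifting a patch

Fix a smooth $\chi_0:\mathbb R^2\to[0,1]$ that equals $1$ on $Q_1$ and is supported in $Q_{31/30}$. Let $T$ be a large constant. Let $\mathcal F_b$ consist of the functions
$$h=\nu\Big[T\varepsilon\,\chi_0\Big(\frac{\cdot-b_i}{r_0}\Big)+\sum_{l=0}^{i-1}\alpha_l\,r_l^H\,\chi\Big(\frac{\cdot-b_i}{r_l}\Big)\Big]. \tag{8}$$
Here $m<i\le2m$, and $\nu$ ranges over a fixed $1/4$-net of the unit sphere of $\mathbb R^q$. The $\alpha_l$ are nonnegative integers with $\sum_l\alpha_l^2\le C_TK^2$, where $C_T$ is a constant determined in the next proof. Thus $\#\mathcal F_b\le\exp(C\sqrt L\log L)\preceq1$.

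These functions have norm at most $CK$. For the first term of (8), this follows by scaling. For the sum, put $\Phi(\omega)=|\omega|^{2+H}|\hat\chi(\omega)|$, and note that $\sum_l\Phi(r_l\omega)\le C$. By the Cauchy–Schwarz inequality, its squared norm is at most
$$C\int\Big(\sum_l\alpha_l\Phi(r_l\omega)\Big)^2\frac{d\omega}{|\omega|^2}\le C\sum_l\alpha_l^2\int\Phi(\omega)\frac{d\omega}{|\omega|^2}\le CK^2 .$$

**Lemma D.3 (An empty ball yields a root).** *On the event of Lemma D.2, for every $\zeta\in U$ there are $b\in\mathcal B$ and $h\in\mathcal F_b$ such that $|\zeta-X_b|\le(C_0+1)R$ and $X+h$ has a root in $Q_{r_{2m+1}}(b)$.*

*Proof.* Let $x\in Q_1$ be a pixel at which the distance from $\zeta$ to $\mathcal K$ is attained. Choose $b$ with $x\in Q_{r_0}(b)$, and take $i$ from Lemma D.2. Write $o_j=o_{ij}$. Then $o_0\le o_1\le Kr_1^H\le\varepsilon$.

*The shift.* Let $\nu_0$ be the unit vector pointing from $X_x$ to $\zeta$, and take $\nu$ in the net with $|\nu-\nu_0|\le1/4$. Put
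$$\alpha_l=\big\lceil(2o_{l+2}+T\varepsilon)\,r_l^{-H}\big\rceil,\qquad t=T\varepsilon+\sum_{l<i}\alpha_lr_l^H .$$
Then
$$\sum_l\alpha_l^2\le C(K^2+T^2K^2+m)\le C_TK^2 ,$$
so (8) defines a function $h\in\mathcal F_b$. Moreover,
$$\max(Tm\varepsilon,\,2o_{i+1})\le t\le CKr_{2m}^H\le R .$$

Both $x$ and $b$ lie in $Q_{r_{i+1}}(b_i)$. Hence $|X_x-X_{b_i}|\le t/2$ and $|X_x-X_b|\le R$. The second bound gives $|\zeta-X_b|\le(C_0+1)R$.

Let $X'=X+h$, and let $\zeta^*=X'_{b_i}=X_{b_i}+t\nu$. Since $t\le|\zeta-X_x|$, the open ball of center $X_x+t\nu_0$ and radius $t$ misses $\mathcal K$. Its center is within $3t/4$ of $\zeta^*$. So $\zeta^*$ is at distance at least $t/4$ from $\mathcal K$.

*The new colors.* Let $n$ be the number of pixels in $Q_{r_0}(b_i)$. Then $n\ge\max(1,k^2r_0^2)$. We split the pixels of $Q_8$ into four groups.

1. The *plateau* consists of the $n$ pixels of $Q_{r_0}(b_i)$. There $h=t\nu$, so $|X'_v-\zeta^*|\le\varepsilon$.

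2. The *neck* consists of the other pixels of $Q_{31r_0/30}(b_i)$. If $kr_0\ge1$, then $kr_0$ is an integer, and the neck has at most $((31/30)^2-1)n\le n/10$ pixels. Otherwise $kr_0\le1/2$, and the neck is empty.

3. For $0\le j<i$, *ring $j$* consists of the pixels of $Q_{r_{j+1}}(b_i)\setminus Q_{r_j}(b_i)$ outside the neck. It has at most $C4^jn$ pixels. There, the first term of (8) and the terms with $l<j$ vanish. Hence
$$|X'_v-\zeta^*|\ge T\varepsilon+\sum_{l<j}\alpha_lr_l^H-o_{j+1}\ge\big(T(j+1)-1\big)\varepsilon .$$

4. The remaining pixels number at most $Ck^2\le e^{CL}n$, with $C$ independent of $T$. There $h=0$, so $|X'_v-\zeta^*|\ge t/4\ge Tm\varepsilon/4$.

*The root.* Let $P'$ be the density of $X'$. Let $\Gamma$ be the set of pixels of $Q_8$ with $|X'_v-\zeta^*|\le(4+\rho)\varepsilon$. For large $T$, it is contained in the union of the plateau and the neck.

The plateau alone gives $P'_{b_i}\ge n/e$. On the other hand, if $v\in\Gamma$ and $|X'_v-\zeta^*|>4\varepsilon$, summing over the four groups gives
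$$\frac{P'_v}n\le e^{-9/2}+\frac1{10}+C\sum_{j\ge0}4^j\,g\Big(\frac{T(j+1)}2\Big)+e^{CL}\,g\Big(\frac{Tm}8\Big).$$
Since $m^2\ge L$, the right side is less than $1/e$ when $T$ is a large enough constant.

So the maximizer of $P'$ over $\Gamma$ has a color within $4\varepsilon$ of $\zeta^*$. All its competitors in (1) belong to $\Gamma$, and it is therefore a root. It lies in $Q_{2r_0}(b_i)\subset Q_{r_{2m+1}}(b)$. ∎

### D.4 End of the proof

Apply Lemma A.2 with $r=r_{2m+1}$ and radius $(C_0+1)R\preceq\varepsilon$. By Lemma D.3, $U\subset V$ on the event of Lemma D.2.

The set $U$ lies within distance $1$ of $X(Q_1)$, so $\mathbb E|U|^2\le C$. The complement of that event therefore contributes at most $C\exp(-cL^{11/10})$ to $\mathbb E|U|$. Lemma D.1 now gives
$$\mathbb E|V|\ge cR^{q-\tau}\ge c\,\varepsilon^{q-\tau}.$$
Hence $k^2\lambda\succeq\varepsilon^{-\tau}$, which completes the proof of Theorem 3.1. ∎
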